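# Sentences equivalent to predicate calculus: the random graph as a test, with an application to semantic classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the sentences of finite signature that have the same model-theoretic properties, in the sense of Peretyat'kin, as predicate calculus of a finite rich signature. They are exactly the sentences having a model with the same model-theoretic properties as the Rado graph. The analogous criterion holds for piecewise, parameter-free bi-interpretability. In particular, every sentence true in almost all finite graphs is bi-interpretable with predicate calculus. The set of sentences equivalent to predicate calculus in Peretyat'kin's sense, previously located between Σ⁰₁ and Π¹₁, is Σ⁰₁-complete. We also show that Rice's theorem, in its 1-reducibility form, holds for the semantic class generated by any one model, but fails for some nonempty semantic class.

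**Keywords.** Predicate calculus, model-theoretic property, Cartesian extension, bi-interpretability, zero-one law, semantic class.

Peretyat'kin [1] studies the relation ≃_MT of coincidence of model-theoretic properties of theories. For the set of sentences so related to predicate calculus, he obtains the lower estimate Σ⁰₁ and the upper estimate Π¹₁. He later proved that any two predicate calculi of finite rich signatures are related [2]. We ask which axioms can be added to predicate calculus without changing its ≃_MT-class. In particular, can one add any axiom that holds in almost all finite structures?

We answer both questions. A sentence is equivalent to predicate calculus if and only if one of its models is equivalent to the Rado graph (Theorems 4.1 and 4.2). It follows that almost surely true sentences about graphs, hypergraphs, or relational structures with a non-unary predicate are equivalent to predicate calculus. For tournaments this fails, and Theorem 4.3 settles the matter for all parametric classes. The main step, Theorem 3.1, encodes arbitrary structures in models of any finite set of extension axioms. Section 5 gives complexity estimates and answers Question 5.5 of [1].

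## Preliminaries

We work in first-order logic with equality. All signatures are finite and all structures are nonempty. A signature is *rich* if it has a symbol of arity at least two or two unary function symbols. We fix a rich signature σ.

Each sentence Φ comes with a signature and generates a theory [Φ]. Predicate calculus PC(τ) is generated by a tautology ⊤_τ of signature τ. The Tarski–Lindenbaum algebra of T is 𝓛(T), and K is a creative set.

A formula is an *∃∩∀-formula* of T if it is equivalent in T both to an existential and to a universal formula. Theories are *algebraically isomorphic*, T ≈ₐ S, if they are definitionally equivalent with all definitions, in both directions, given by ∃∩∀-formulas. Replacing functions and constants by their graphs is an algebraic isomorphism.

Bi-interpretability is understood as in [3], without parameters. Interpretations may be *piecewise*: the domain is a finite disjoint union of definable sets of tuples, modulo a definable equivalence. Pieces are needed because predicate calculus has one-element models. Bi-interpretability preserves stability, and finite structures count as stable.

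Let ρ be a relational signature of maximal arity r. For 1 ≤ j ≤ r, a *j-diagram* assigns truth values to those atomic formulas R(z̄), R ∈ ρ, whose set of variables is exactly {z₁,…,z_j}. The group Sym(j) acts on the j-diagrams.

A *parametric class* 𝒞 is given by nonempty invariant sets P₁,…,P_r of diagrams. It consists of the structures in which every j-tuple of distinct elements has its diagram in P_j. Thus a member of 𝒞 is specified by Sym(j)-equivariant maps from injective j-tuples to P_j.

The *extension axiom* E_k says that the structure belongs to 𝒞 and has the following property. Let v₁,…,v_l be distinct, 0 ≤ l ≤ k, and let a diagram D_J ∈ P_{|J|+1} be chosen for each J ⊆ {1,…,l} with |J| < r. Then there is a new element w such that (w, v_J) has diagram D_J for every such J. Here v_J lists the v_i, i ∈ J, in increasing order of indices.

**Theorem 0.1** [Zero-one law: [4], [5], [6]; see also [7]]. *The sentences E_k axiomatize a complete theory with a unique countable model ℜ_𝒞. A sentence holds in ℜ_𝒞 if and only if the proportion of its models among the members of 𝒞 with universe {1,…,n} tends to 1.*

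Such sentences are called *almost sure* for 𝒞. For the class of graphs, ℜ_𝒞 is the Rado graph.

We call 𝒞 *admissible* if

- every P_j contains a Sym(j)-invariant diagram o_j, and
- |P_s| ≥ 2 for some s ≥ 2.

Graphs, oriented graphs, s-uniform hypergraphs (s ≥ 2) and all ρ-structures (r ≥ 2) form admissible classes, with o_j the empty diagram. Tournaments do not.

## 1 Cartesian extensions and piecewise equivalence

Let κ = ⟨φ₁,…,φ_t⟩ be a tuple of formulas. The *Cartesian extension* M⟨κ⟩ adjoins to M one new element for each i and each tuple satisfying φ_i. The old symbols are trivial outside M. New predicates U and U_i distinguish M and the i-th set of new elements, and a predicate K_i relates each of these elements to its tuple.

We allow φ_i to be a sentence, so that a true sentence adjoins one named point. This case is already needed in [1], where adjoining a finite rigid model preserves all properties.

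Let T⟨κ⟩ be the theory of the structures M⟨κ⟩ with M ⊨ T. Put

T ≃\* S ⇔ T⟨κ⟩ ≈ₐ S⟨κ′⟩ for some tuples κ, κ′ of ∃∩∀-formulas of T and S, respectively.

This is the equivalence relation generated by algebraic isomorphisms and such extensions [1, Lemma 1.3 and Section 2]. By [1, Lemma 1.1], it induces a computable isomorphism μ: 𝓛(T) → 𝓛(S). The same defining formulas witness

T ∪ Σ ≃\* S ∪ μ(Σ) for every set Σ of sentences.  (1.1)

We write Φ ≃\* Ψ for [Φ] ≃\* [Ψ], and regard all inconsistent theories as equivalent.

Following [1, (1.5) and (2.4)], T ≃_MT S means that some computable isomorphism μ: 𝓛(T) → 𝓛(S) satisfies T′ ≃\* μ(T′) for every completion T′ of T. The witnesses may depend on T′. For complete theories, ≃_MT and ≃\* coincide. We write M ∼ N if Th(M) ≃\* Th(N).

**Definition 1.1.** Sentences Φ and Ψ are *piecewise equivalent*, Φ ≃ₚ Ψ, if there are finite partitions φ₁,…,φ_t and ψ₁,…,ψ_t of the units of 𝓛([Φ]) and 𝓛([Ψ]) such that Φ∧φ_i ≃\* Ψ∧ψ_i for all i.

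**Lemma 1.2.** *On sentences, ≃\* and ≃ₚ are computably enumerable equivalence relations. If Φ ≃ₚ Ψ, then [Φ] ≃_MT [Ψ], and these theories are bi-interpretable.*

*Proof.* For transitivity of ≃ₚ, take a common refinement of the two partitions of the middle theory and transport it by (1.1).

An axiom for [Φ]⟨κ⟩ can be computed from Φ and κ. A witness to either relation is therefore a finite list of formulas whose correctness amounts to provability of finitely many sentences. This gives enumerability.

The isomorphisms μ_i of the pieces combine into the computable isomorphism θ ↦ ⋁_i (ψ_i ∧ μ_i(θ)), which witnesses ≃_MT by (1.1). Finally, M and M⟨κ⟩ are uniformly bi-interpretable, and finitely many bi-interpretations can be combined by cases. □

**Lemma 1.3.** *Let M ⊨ Φ, N ⊨ Ψ and M ∼ N. Then there are Φ′ ∈ Th(M) and Ψ′ ∈ Th(N) such that Φ′ ⊢ Φ, Ψ′ ⊢ Ψ and Φ′ ≃\* Ψ′. The same holds with bi-interpretability in place of ∼ and ≃\*.*

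*Proof.* Let systems of definitions F and G witness Th(M)⟨κ⟩ ≈ₐ Th(N)⟨κ′⟩. Fix existential and universal forms of all the formulas involved. Choose α ∈ Th(M) implying Φ and the agreement of the two forms of each formula in κ. Choose β ∈ Th(N) similarly for Ψ and κ′.

One sentence θ expresses the following about a structure X:

- X is a κ-extension of a model of α;
- the two forms of F agree in X and define a κ′-extension F(X) of a model of β;
- the two forms of G agree in F(X), and G(F(X)) = X.

Let θ′ be the symmetric sentence. Then F and G are mutually inverse between the models of θ and θ′, so [θ] ≈ₐ [θ′]. Moreover, M⟨κ⟩ ⊨ θ and N⟨κ′⟩ ⊨ θ′. By [1, Lemma 1.1], we have [θ] = [Φ′]⟨κ⟩ and [θ′] = [Ψ′]⟨κ′⟩ for suitable Φ′ ⊢ α and Ψ′ ⊢ β. These are the required sentences.

Now consider a bi-interpretation I, J with definable isomorphisms f, g. Let Φ′ say that X ⊨ Φ, that I(X) is defined and satisfies Ψ, and that f and g define isomorphisms X → JI(X) and I(X) → IJI(X). Define Ψ′ symmetrically. Then I and J bi-interpret [Φ′] and [Ψ′]. □

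## 2 Full sentences

**Definition 2.1.** A sentence Φ is *full* if for every sentence Θ, of any finite signature, there is φ with Θ ≃\* Φ∧φ.

In this section we may assume that signatures are relational. We define a sum Φ ⊔ Ψ on the disjoint union of the two signatures together with a new unary predicate Z. It says that one of two cases holds:

- Z holds everywhere, Φ is true, and the predicates of Ψ are empty;
- Z is empty, Ψ is true, and the predicates of Φ are empty.

The two pieces are algebraically isomorphic to [Φ] and [Ψ]. Hence ⊔ respects ≃ₚ and bi-interpretability, is commutative and associative up to ≃ₚ, and satisfies

Φ ≃ₚ (Φ∧φ) ⊔ (Φ∧¬φ).  (2.1)

**Lemma 2.2.** *For every Θ there is Θ⁺ such that Θ ⊔ Θ⁺ ≃ₚ Θ⁺.*

*Proof.* A model of Θ⁺ consists of a model of Θ and a disjoint, possibly empty, linear order distinguished by a predicate I. We require that a nonempty I have a least element, and that every nonmaximal element have an immediate successor. Predicates Min and Succ denote the least element and the successor relation.

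The piece I = ∅ is algebraically isomorphic to [Θ]. The models of the other piece are exactly the results of adjoining a new least element to the order in a model of Θ⁺.

The enlarged structure is quantifier-free definable in the Cartesian extension of the old one by a point. Conversely, the predicates of that extension are quantifier-free definable in the enlarged structure, except for the old Min. The latter is defined by either of

∃x (Min(x) ∧ Succ(x,y)),  ∀x (Min(x) → Succ(x,y)).

Thus the piece I ≠ ∅ is ≃\*-equivalent to Θ⁺. Now apply (2.1). □

**Theorem 2.3.** *If Φ is full, then Θ ⊔ Φ ≃ₚ Φ for every Θ. Any two full sentences are piecewise equivalent.*

*Proof.* Choose φ with Θ⁺ ≃\* Φ∧φ. Then

Φ ≃ₚ Θ⁺ ⊔ (Φ∧¬φ) ≃ₚ Θ ⊔ Θ⁺ ⊔ (Φ∧¬φ) ≃ₚ Θ ⊔ Φ.

If Θ is also full, symmetry gives Θ ≃ₚ Φ ⊔ Θ ≃ₚ Φ. □

## 3 Encoding structures in models of extension axioms

Fix an admissible class 𝒞 of signature ρ, with r, P_j, o_j and s as in the Preliminaries.

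**Theorem 3.1.** *For every k ≥ 1 and every relational signature τ, there are a tuple κ of quantifier-free τ-formulas and a ρ-sentence Ψ such that*

Ψ ⊢ E_k and PC(τ)⟨κ⟩ ≈ₐ [Ψ].

*Proof.* We choose a finite system of definitions at random. With high probability it turns every τ-structure M into a model of E_k from which M can be recovered.

**The construction.** Fix d ≥ max(2, k²) that is at least every arity in τ. Let m be large. Take disjoint sets B and A = {a₁,…,a_n} with |B| = m and n = m⁵. Constants below may depend on 𝒞, τ, k and d, but not on m. For a τ-structure M put

N(M) = A ⊔ (B × M^d).

The elements of A are *anchors*, and each anchor is its own *label*. An element (b, x̄) is *ordinary*. It has label b and *coordinates* x̄.

The *pattern* of an injective tuple of length j ≤ r records its sequence of labels. If at least two entries are ordinary, it also records which atomic τ-formulas, including equalities, hold of the sequence of all coordinates. As M varies, only finitely many patterns occur.

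A pattern determines the patterns of its subtuples and permutations. In particular, Sym(j) acts on patterns of length j. A pattern is *rigid* if its stabilizer is trivial. On a rigid orbit, an equivariant map may take any value at one representative, and that value determines it.

We choose equivariant maps from patterns of length j to P_j, one orbit at a time.

1. Nonrigid orbits, and orbits with j ≥ 2 whose labels are all equal, receive o_j.
2. Orbits of s-tuples of anchors, which are rigid, receive values other than o_s.
3. All other orbits are called *free*. Their representatives receive independent, uniformly distributed values in P_j.

Give each injective tuple the diagram assigned to its pattern. This makes every N(M) a member of 𝒞.

An s-element set is an *edge* if its diagram differs from o_s. This does not depend on the order of its elements. All s-subsets of A are edges, and no edge has all its labels equal. Two ordinary elements u, v are *adjacent* if {u, v, a₁,…,a_{s−2}} is an edge.

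For b ∈ B, let L_b consist of the (s−1)-subsets Y of A for which Y ∪ {v} is an edge when v has label b. By the definition of patterns, this depends neither on v nor on M. The events Y ∈ L_b are independent, each of probability p = 1 − 1/|P_s| ∈ (0,1). Let deg_b(a) be the number of members of L_b containing a.

**Five conditions.** We show that each of the following holds with probability tending to 1 as m → ∞.

- **(C1)** N(M) ⊨ E_k for every M.
- **(C2)** For each b, there are sm pairwise disjoint (s−1)-subsets of A outside L_b.
- **(C3)** The numbers |L_b| are pairwise distinct.
- **(C4)** For distinct anchors a, a′, there is b with deg_b(a) ≠ deg_b(a′).
- **(C5)** For distinct b, b′ ∈ B and each quantifier-free τ-formula φ in two d-tuples of variables, there is c ∈ B∖{b,b′} such that, in every N(M),

  (b,x̄) is adjacent to (c,z̄) ⇔ x̄ = z̄,

  (c,z̄) is adjacent to (b′,ȳ) ⇔ M ⊨ φ(z̄,ȳ).

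*Condition (C1).* Fix M, distinct v₁,…,v_l ∈ N(M) with l ≤ k, and prescribed diagrams D_J. Whenever two of the v_i have the same label, say (b,x̄) and (b,x̄′), select an entry x_t with x_t ≠ x′_t. Let ȳ ∈ M^d contain all selected entries. For each c ∈ B that is not a label of any v_i, put w_c = (c,ȳ).

For fixed c, the patterns of the pairs (w_c,v_i) are pairwise distinct. Indeed, two of them differ either in a label or in an equality involving a selected entry of ȳ.

Suppose a permutation carries the pattern of (w_c,v_J) to that of (w_{c′},v_{J′}). Comparing labels, we see that c = c′ and that the first position is fixed. Comparing the patterns of pairs, we see that J = J′ and that the permutation is the identity. So these patterns are rigid and belong to pairwise distinct orbits. The orbits are free, since the label c ∈ B occurs exactly once in each pattern.

Consequently the events "w_c realizes all the D_J" are independent. Each has probability at least δ = (max_j |P_j|)^(−2^k). They all fail with probability at most (1−δ)^{m−k}.

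This failure event depends only on the labels of the v_i, the atomic type of their coordinates together with ȳ, and the D_J. Hence there are O((m+n)^k) such events over all M. Their union has probability O(m^{5k}(1−δ)^{m−k}), which tends to 0.

*Condition (C2).* Choose sm² pairwise disjoint (s−1)-subsets of A and divide them into sm groups of size m. The probability that some L_b contains a whole group is at most sm²p^m.

*Condition (C3).* The numbers |L_b| are independent binomial variables with at least n trials. Two of them coincide with probability O(n^{−1/2}). The total failure probability is O(m²n^{−1/2}) = O(m^{−1/2}).

*Condition (C4).* Choose an (s−1)-set Y containing a but not a′, and condition on all memberships in L_b except that of Y. At most one of the two remaining outcomes gives deg_b(a) = deg_b(a′). By independence over b, the total failure probability is at most n²·max(p,1−p)^m.

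*Condition (C5).* Fix b, b′ and φ. For a given c, the condition concerns the patterns with label sequence (b,c,a₁,…,a_{s−2}) or (c,b′,a₁,…,a_{s−2}). It prescribes whether each receives o_s. There are boundedly many such patterns, and they lie in distinct free orbits because their labels are distinct. Different c involve different orbits.

Thus the m−2 candidates succeed independently, each with probability at least some constant δ′ > 0. There are finitely many φ up to equivalence, so the total failure probability is O(m²(1−δ′)^{m−2}).

We now fix m and a choice satisfying (C1)–(C5).

**Recovery of M.** Call a relation on the structures N(M) *recognizable* if one existential ρ-formula and one universal ρ-formula both define it in every N(M). Recognizable relations are closed under Boolean operations. A relation is also recognizable if it can be written both as ∃v̄ ψ and as ∀v̄ ψ′ with ψ, ψ′ recognizable.

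*Step 1: the set A and the ordinary labels.* Call a set a clique if all its s-subsets are edges. We claim that A is the only clique of size n.

Such a clique has at most s−1 elements of each label in B, so it omits at most (s−1)m anchors. Suppose it contains an ordinary element v of label b. By (C2), it also contains an (s−1)-set Y of anchors outside L_b. Then Y ∪ {v} is not an edge, a contradiction.

The enumerations of A are therefore defined by a quantifier-free formula. Any quantifier-free condition that is independent of the enumeration gives a recognizable relation, since we may quantify the enumeration in either way. In particular, A is recognizable. By (C3), so is "v has label b": it says that v ∉ A and that exactly |L_b| edges consist of v and anchors. So is the statement that exactly t of these edges contain a given anchor x.

*Step 2: individual anchors.* By (C4), x = a_i holds exactly when x ∈ A and, for each b, the last count equals deg_b(a_i) for some element v of label b. Here "some" may be replaced by "every", since each label occurs. Thus every anchor is recognizable, and so is adjacency.

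*Step 3: relations between coordinates.* Let b ≠ b′, let φ be quantifier-free, and take c from (C5). Then M ⊨ φ(x̄,ȳ) if and only if (b,x̄) and (b′,ȳ) have a common neighbour of label c. This is an existential condition. Applying the same argument to ¬φ shows that the relation is recognizable.

For b = b′, first replace (b,x̄) by the unique element with the same coordinates and a fixed different label. That element may be quantified in either way.

*Step 4: the Cartesian extension.* Fix b₀ ∈ B and identify x ∈ M with (b₀,(x,…,x)). Let κ consist of

- n true sentences, one for each anchor;
- a true formula in d variables for each b ≠ b₀;
- the formula ¬(x₁ = … = x_d).

Then N(M) is the universe of M⟨κ⟩. Steps 1–3 show that U, the U_i, and the relations "the t-th coordinate of v is x ∈ U" are recognizable. Hence so are the K_i.

Let R ∈ τ have arity l ≤ d, and let x₁,…,x_l ∈ U. Then R(x₁,…,x_l) holds if and only if some, equivalently every, ordinary element whose coordinates begin with x₁,…,x_l satisfies R on its first l coordinates. By Step 3, this is recognizable.

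Conversely, in M⟨κ⟩ labels are quantifier-free definable and coordinates are given by the K_i. The coordinates are unique, so they may be quantified in either way. Thus patterns, and with them the ρ-relations, have ∃∩∀-definitions.

We have obtained mutually inverse systems of ∃∩∀-definitions F: M⟨κ⟩ ↦ N(M) and G: N(M) ↦ M⟨κ⟩. Let Ψ say of a ρ-structure Y that the two forms of G agree, that G(Y) is a κ-extension of a τ-structure, and that F(G(Y)) = Y. The models of Ψ are exactly the isomorphic copies of the structures N(M). Hence PC(τ)⟨κ⟩ ≈ₐ [Ψ], and Ψ ⊢ E_k by (C1). □

**Corollary 3.2.** *If 𝒞 is admissible, every sentence true in ℜ_𝒞 is full.*

*Proof.* Such a sentence Φ follows from some E_k. Let Θ be any sentence, which we may take to have a relational signature τ. Theorem 3.1 and (1.1) give Θ ≃\* Ψ∧μ(Θ), and the last sentence implies Φ. □

## 4 Sentences equivalent to predicate calculus

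**Theorem 4.1.** *Let ℜ be the Rado graph or, more generally, ℜ_𝒞 for any admissible class 𝒞. For a sentence Φ of any finite signature, the following are equivalent:*

*(a) [Φ] ≃_MT PC(σ);*

*(b) Φ has a model M ∼ ℜ;*

*(c) for every structure N of finite signature, Φ has a model M ∼ N;*

*(d) Φ is full;*

*(e) Φ ≃ₚ ⊤_σ.*

*Proof.* For (d) ⇒ (c), apply fullness to a tautology in the signature of N and use (1.1). The implication (c) ⇒ (b) is immediate.

Assume (b). Lemma 1.3 gives Φ′ ⊢ Φ and Ψ′ ∈ Th(ℜ) with Φ′ ≃\* Ψ′. By Corollary 3.2, Ψ′ is full. By (1.1), so is Φ′, and hence so is Φ. Thus (b), (c) and (d) are equivalent. In particular, (b) does not depend on the choice of ℜ.

Next we check that ⊤_σ satisfies (b) for the Rado graph (V,E). If σ has constants, first adjoin an isolated vertex and let all constants name it. There are three cases.

- If σ has a predicate R of arity at least two, put R(x̄) ⇔ E(x₁,x₂).
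- If σ has a function f of arity at least two, let f(x̄) be x₁ when E(x₁,x₂) holds, and x₂ otherwise.
- If σ has two unary functions f and g, let both fix the vertices. For each ordered pair (x,y) of vertices, adjoin elements u and u′ with f(u) = x, g(u) = y and f(u′) = u. Let g(u′) be u′ when E(x,y) holds, and u otherwise.

The remaining predicates are empty and the remaining functions are first projections.

In the first two cases E has a quantifier-free definition. In the third, the three kinds of elements are distinguished by the equations f(z) = z and ff(z) = f(z). The relation E(x,y) is then read from the unique u′ with ff(u′) = x and gf(u′) = y, which gives an ∃∩∀-definition. In each case we obtain a σ-structure equivalent under ∼ to the Rado graph.

So ⊤_σ is full, and Theorem 2.3 gives (d) ⇒ (e). Lemma 1.2 gives (e) ⇒ (a). Finally, under (a) every σ-structure is ∼-equivalent to a model of Φ. Since ⊤_σ satisfies (c), so does Φ. □

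**Theorem 4.2.** *Let Φ be a sentence of finite signature. Then [Φ] is bi-interpretable with PC(σ) if and only if Φ has a model bi-interpretable with the Rado graph.*

*Proof.* Necessity follows because PC(σ) has such a model.

Conversely, Lemma 1.3 gives Φ′ ⊢ Φ bi-interpretable with a sentence Ψ′ true in the Rado graph. By (2.1), Φ is bi-interpretable with (Φ∧¬Φ′) ⊔ Ψ′. Since Ψ′ and ⊤_σ are full, Theorem 2.3 gives

(Φ∧¬Φ′) ⊔ Ψ′ ≃ₚ Ψ′ ≃ₚ ⊤_σ.

It remains to apply Lemma 1.2. □

For example, the theory of all partial orders is bi-interpretable with PC(σ), because the vertex-edge incidence order of the Rado graph is bi-interpretable with that graph.

**Theorem 4.3.** *Let 𝒞 be a parametric class.*

*(a) If 𝒞 is admissible and Φ is almost sure for 𝒞, then [Φ] ≃_MT PC(σ), and the two theories are bi-interpretable.*

*(b) If 𝒞 is not admissible, neither conclusion holds for any sentence all of whose models lie in 𝒞.*

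*Proof.* Part (a) follows from Theorems 0.1 and 4.1 and Lemma 1.2.

For (b), suppose that either conclusion holds for such a sentence. Then 𝒞 contains an unstable structure, and also an infinite structure N interpreted in a countably infinite pure set Ω. We deduce that 𝒞 is admissible.

If every P_j with j ≥ 2 were a singleton, every member of 𝒞 would be definable from unary predicates, and hence stable. So |P_s| ≥ 2 for some s ≥ 2.

The group Sym(Ω) acts on N by automorphisms, with finitely many orbits. Since N is infinite, some v ∈ N is not fixed by the whole group. The pointwise stabilizer of some finite S ⊆ Ω fixes v. Choose g₁,…,g_j ∈ Sym(Ω) such that the sets g_i(S) are pairwise disjoint, and put v_i = g_i v.

The v_i are distinct, because the pointwise stabilizers of two disjoint finite sets generate Sym(Ω). For each π ∈ Sym(j), there is h ∈ Sym(Ω) such that hg_i and g_{π(i)} agree on S for all i. Then hv_i = v_{π(i)}. So the diagram of (v₁,…,v_j) is an invariant member of P_j. □

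**Corollary 4.4.** *For every σ-sentence Φ, at least one of [Φ] and [¬Φ] is both ≃_MT-equivalent to PC(σ) and bi-interpretable with it.*

*Proof.* A σ-structure ∼-equivalent to the Rado graph satisfies Φ or ¬Φ. Apply Theorem 4.1 and Lemma 1.2. □

## 5 Complexity estimates and semantic classes

Fix a Gödel numbering Φ_e of the σ-sentences. As in [1], a *semantic class* is a class of σ-structures closed under ∼. The semantic class generated by M₀ is denoted 𝓜[M₀].

**Lemma 5.1.** *There are computable sequences Θ_e and Θ′_e of σ-sentences with the following properties. If e ∈ K, both sentences are full. If e ∉ K, all models of Θ_e are stable and all models of Θ′_e are unstable.*

*Proof.* Since ⊤_σ is full and ≃\* is enumerable, we can effectively replace any sentence by a ≃\*-equivalent σ-sentence. So we may use arbitrary finite signatures.

*The sentence Θ′_e.* By Trakhtenbrot's theorem [7], we can compute a relational sentence β_e that has a finite model exactly when e ∈ K. Let Θ′_e describe the disjoint union of a graph and a linearly ordered model of β_e, the latter distinguished by a predicate W.

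If e ∉ K, then W is an infinite linear order in every model, so every model is unstable. If e ∈ K, take the Rado graph together with a finite W. The increasing enumeration of W is defined by a quantifier-free formula, so each element of W is ∃∩∀-definable. The resulting model is ∼-equivalent to the Rado graph, and Θ′_e is full by Theorem 4.1.

*The sentence Θ_e.* We use the usual simulation of a Turing machine by a cellular automaton, with successive configurations placed on antidiagonals. It yields, effectively in e, a finite alphabet Λ, a set of halting letters, and a map h: (Λ∪{#})² → Λ with the following property. The array

λ(i,j) = h(λ(i−1,j), λ(i,j−1)), i, j ≥ 0,

where λ = # at negative coordinates, contains a halting letter exactly when e ∈ K.

The signature of Θ_e has binary predicates X, Y, g₀, g₁, unary predicates for the letters, a unary predicate C, and a unary predicate dividing the universe into *hubs* and *cells*. The axioms are as follows.

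1. X and Y are partial injections on the cells. For ε, η = ±1, if X^ε(u) and Y^η(u) are defined, then Y^ηX^ε(u) and X^εY^η(u) are defined and equal.
2. Each cell u has exactly one letter. It is obtained by applying h to the letters at X⁻¹(u) and Y⁻¹(u), with # for a missing cell.
3. g₀ and g₁ are partial functions from cells to hubs. If g₀(u) is defined, then X⁻¹(u) and Y⁻¹(u) are undefined. If g₁(u) is defined, then X(u) and Y(u) are undefined and u has a halting letter.

Call a connected component of the cells under X and Y a *grid*. By axiom 1, a Y-step does not change whether X or X⁻¹ is defined, and vice versa.

Suppose u has no predecessors. Then its grid consists of the cells X^iY^j(u) with i, j ≥ 0 such that X^i(u) and Y^j(u) are defined. Only u has no predecessors in this grid, and by induction X^iY^j(u) has letter λ(i,j). Symmetrically, a grid has at most one cell with no successors.

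Let e ∉ K. Then no grid meets both the domain of g₀ and that of g₁, so each grid is joined to at most one hub. In the Gaifman graph, distinct hubs lie in distinct components and cells have degree at most 5. This graph therefore contains no subdivision of the complete graph on seven vertices.

A structure with finitely many unary and binary relations is stable if its Gaifman graph omits all subdivisions of some finite complete graph. This is a special case of the theorem of Podewski and Ziegler [8], in the form given in [9]. Hence every model of Θ_e is stable.

Let e ∈ K, and let λ(i₀,j₀) be halting. Take the vertices of the Rado graph as hubs. For each ordered pair (x,y), adjoin a copy of the lettered rectangle [0,i₀]×[0,j₀], with g₀(0,0) = x and g₁(i₀,j₀) = y. Put its cells into C exactly when x and y are adjacent.

This is a model of Θ_e. The statement "z̄ lists the rectangle attached to (x,y)" is quantifier-free, and each pair of hubs, as well as each cell, determines exactly one such list. So the model is ∃∩∀-interdefinable with a Cartesian extension of the Rado graph. By Theorem 4.1, Θ_e is full. □

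**Theorem 5.2.**

*(a) The set {e : [Φ_e] ≃_MT PC(σ)} is Σ⁰₁-complete.*

*(b) Let 𝓜 be a nonempty semantic class whose members are all stable or all unstable. Then Σ⁰₁ ≤₁ {e : Φ_e has a model in 𝓜} and Π⁰₁ ≤₁ Th(𝓜). In particular, this holds for every 𝓜[M₀].*

*(c) If M₀ is ∼-equivalent to the Rado graph, then Th(𝓜[M₀]) is Π⁰₁-complete and contains the theory of every nonempty semantic class.*

*Proof.* (a) By Theorem 4.1, this set is {e : Φ_e ≃ₚ ⊤_σ}, which is enumerable by Lemma 1.2. The lower estimate is [1, Theorem 3.2(d)]. It also follows from Lemma 5.1, since a full sentence has both stable and unstable models.

(b) A full sentence has a model in every nonempty semantic class. So if the members of 𝓜 are unstable, Θ_e has a model in 𝓜 exactly when e ∈ K. If they are stable, the same is true of Θ′_e. Negation reduces the complement of K to Th(𝓜), and padding makes both reductions injective.

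(c) By Theorem 4.1, Φ ∉ Th(𝓜[M₀]) exactly when ¬Φ is full. This condition is Σ⁰₁-complete by (a). It implies that Φ fails somewhere in every nonempty semantic class. □

Part (b) answers Question 5.5(a) of [1] positively and Question 5.5(b) negatively. It is observed in [1] that a positive answer to 5.5(b) would refute the analogue of Rice's theorem for semantic classes. That analogue fails nevertheless.

**Theorem 5.3.** *There is a nonempty semantic class 𝓜 whose theory has low Turing degree. In particular, neither Σ⁰₁ ≤₁ Th(𝓜) nor Π⁰₁ ≤₁ Th(𝓜).*

*Proof.* Consider the sets J of σ-sentences satisfying these conditions:

- ¬⊤_σ ∈ J and ⊤_σ ∉ J;
- if Φ, Ψ ∈ J and Θ ⊢ Φ∨Ψ, then Θ ∈ J;
- if Φ ∈ J and Θ ≃\* Φ, then Θ ∈ J.

By Lemma 1.2 these sets form a Π⁰₁ class. The class contains the set of inconsistent sentences, so by the low basis theorem [10] it has a low member J.

Let 𝓜 consist of the structures satisfying no member of J. By compactness, 𝓜 is nonempty and Th(𝓜) = {Φ : ¬Φ ∈ J}, which is low.

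To see that 𝓜 is semantic, suppose M ∼ N and N ⊨ Ψ with Ψ ∈ J. Lemma 1.3 gives Φ′ ∈ Th(M) and Ψ′ ⊢ Ψ with Φ′ ≃\* Ψ′. Then Ψ′ ∈ J and Φ′ ∈ J, so M ∉ 𝓜. □

The proof of Theorem 4.1 allows ℜ to be replaced by any structure all of whose true sentences are full. Such a structure is pseudofinite, since full sentences have finite models.

**Question 5.4.** Which homogeneous structures of finite relational signature satisfy only full sentences?

## Conclusion

The closest earlier results compare predicate calculi with one another. Hanf and Myers [11] constructed computable isomorphisms between the Tarski–Lindenbaum algebras of rich signatures. Myers [12] gave mutually inverse interpretations between the theories of a binary and of a ternary relation. Peretyat'kin [2] proved that predicate calculi of finite rich signatures have algebraically isomorphic Cartesian extensions, and deduced that they are ≃_MT-equivalent. Theorems 4.1 and 4.2 determine the entire equivalence class of predicate calculus among finitely axiomatizable theories. For general sentences we obtain finitely many pieces, and we do not claim a single algebraic isomorphism as in [2].

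Section 2 is a form of the Eilenberg swindle. Cantor–Bernstein arguments for theories appear in [11] and, for a different purpose, in Friedman and Visser [13]. Analogues of Rice's theorem for an earlier notion of a semantic class were obtained in [14].

Encoding structures by graphs is classical [3, Section 5.5]. Choosing a random graph subject to a prescribed symmetry, in order to show that extension axioms do not imply rigidity, goes back to Blass and Harary [15]. Theorem 3.1 chooses the defining formulas of an interpretation at random. One finite choice then works for all structures, finite or infinite, and also provides the inverse interpretation.
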